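# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR EIGENVECTOR STATISTICS OF LARGE SAMPLE CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the central limit theorem (CLT) of Yin and Ma (*Ann. Appl. Probab.* **32** (2022) 4763–4802) for linear statistics of the eigenvectors of a sample correlation matrix. The setting is theirs: a linear model with i.i.d. entries of finite fourth moment, a population correlation matrix of bounded norm, dimension proportional to sample size, analytic test functions and an arbitrary nonrandom projection vector. We first obtain a joint CLT for the sample covariance resolvent and the sample variances by deleting one observation. We then use this CLT a second time, to linearize the effect of normalization. The statistics are tight, all their limit points are centered Gaussian, and they converge whenever an explicit covariance kernel converges. The covariance formula printed by Yin and Ma is incorrect as it stands, and we prove a corrected form.

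*MSC2020 subject classifications.* Primary 60B20; secondary 60F05, 62H10.

*Key words and phrases.* Sample correlation matrix, eigenvector, central limit theorem, Stein's method.

## 1. Introduction

Sample correlation matrices are used in place of sample covariance matrices when variables are measured on different scales. Consider observations $\Gamma x_1,\dots,\Gamma x_n$, where $X=(x_1,\dots,x_n)$ is a $p\times n$ matrix of i.i.d. standardized entries, $\Gamma$ is $p\times p$, and $\Sigma=\Gamma\Gamma^*$ has positive diagonal. Rescaling the coordinates does not change correlations, so we put
$$G=(g_{ki})=(\operatorname{Diag}\Sigma)^{-1/2}\Gamma,\qquad y_j=Gx_j,\qquad S=\frac1n\sum_{j=1}^n y_jy_j^*,\qquad D=\operatorname{Diag}S .$$
Here Diag sets the off-diagonal entries to zero. The population and sample correlation matrices are
$$R=GG^*,\qquad \widehat R=D^{-1/2}SD^{-1/2}.$$

**Definition 1.1.** Let $w\in\mathbb C^p$ be a unit vector. The *vector empirical spectral distribution* (VESD) of $\widehat R$ is the probability measure $\widehat F_w$ defined by $\int f\,d\widehat F_w=w^*f(\widehat R)w$.

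Thus each eigenvalue is weighted by the squared projection of $w$ on its eigenvector. The main theorem of Yin and Ma (2022, Theorem 3.4), where $w$ is called $\pi_n$, says that integrals of analytic functions against the VESD have Gaussian fluctuations of order $n^{-1/2}$. Our purpose is to prove it by a short argument.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and trace norms, $|v|$ and $|v|_4$ for the Euclidean and $\ell^4$ norms, and $e_k$ for the coordinate vectors. A complex random vector is Gaussian if its real and imaginary parts are jointly Gaussian, possibly degenerate. Dependence on $n$ is usually suppressed, and $\rho_n=p/n$.

Section 2 reviews earlier work and states the results we quote. The theorems are stated in Section 3 and proved in Section 4. The Appendix computes the covariance for general complex data.

## 2. Existing results and new contributions

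### 2.1. Background and existing results

We quote three classical results.

**Lemma 2.1** (Yin, Bai and Krishnaiah (1988); Bai and Yin (1993); Bai and Silverstein (2010, Chapter 5)). *Let $X$ be the $p\times n$ corner of an infinite array of i.i.d. complex variables with mean zero, variance $\sigma^2$ and finite fourth moment, and let $\rho_n\to\rho\in(0,\infty)$. Almost surely, $\lambda_{\max}(XX^*/n)\to\sigma^2(1+\sqrt\rho)^2$ and, if $\rho<1$, $\lambda_{\min}(XX^*/n)\to\sigma^2(1-\sqrt\rho)^2$.*

**Lemma 2.2** (The Marčenko–Pastur equation; Silverstein and Bai (1995); Bai and Silverstein (2004, Section 1)). *For $z\in\mathbb C^+$, the equation*
$$z=-\frac1m+\frac1n\operatorname{tr}R(I+mR)^{-1}\tag{1}$$
*has exactly one solution $m=m(z)$ in $\mathbb C^+$. It is the Stieltjes transform $\int(\lambda-z)^{-1}d\underline F_n(\lambda)$ of a probability measure $\underline F_n=(1-\rho_n)\delta_0+\rho_nF_n$. Here $F_n$ is a probability measure with Stieltjes transform $-(pz)^{-1}\operatorname{tr}(I+mR)^{-1}$, supported in*
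$$\mathcal I_n=\big[\lambda_{\min}(R)(1-\sqrt{\rho_n})_+^2,\ \lambda_{\max}(R)(1+\sqrt{\rho_n})^2\big].$$

**Lemma 2.3** (Efron and Stein (1981); Burkholder (1973)). (a) *If $F$ is a square-integrable symmetric function of i.i.d. $x_1,\dots,x_n$, and $F'$ is any function of $x_2,\dots,x_n$, then $\operatorname{Var}F\le n\,\mathrm E|F-F'|^2$.*

(b) *Martingale differences $Z_j$ satisfy $\mathrm E|\sum_jZ_j|^4\le C\,\mathrm E(\sum_j\mathrm E_{j-1}|Z_j|^2)^2+C\sum_j\mathrm E|Z_j|^4$, where $\mathrm E_{j-1}$ is conditional expectation given the past.*

Put $m(\bar z)=\overline{m(z)}$ and, for nonreal $z$,
$$Q=(S-zI)^{-1},\qquad b=-zm,\qquad T=(bR-zI)^{-1}.$$
On $\mathbb C^+$ we have $\Im b\le0$, and $b\to1$ at infinity. So for each eigenvalue $t$ of $R$, the function $(bt-z)^{-1}$ is the Stieltjes transform of a probability measure. These $p$ measures average to $F_n$, hence each is supported in $\mathcal I_n$. It follows that $w^*Tw$ is the Stieltjes transform of a probability measure $F_w$ on $\mathcal I_n$. This anisotropic Marčenko–Pastur law is the centering used by Yin and Ma.

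For sample covariance matrices, Bai, Miao and Pan (2007) proved a CLT for the VESD under an isotropy condition and a Gaussian fourth moment. Pan and Zhou (2008) allowed other fourth moments for delocalized vectors. Yang (2020) treated anisotropic populations and mesoscopic scales, assuming more than eight moments and a regular spectrum. Stark and Dörnemann (2026) recently obtained rates of approximation for one and two resolvents under four moments.

For correlation matrices, Heiny (2022) and Yin and Ma (2022) showed that $\|D-I\|\to0$ under four moments, and Morales-Jimenez et al. (2021) studied eigenvectors in spiked models. The only proof of the CLT for $\widehat F_w$ known to us is that of Yin and Ma. It truncates the entries, expands the resolvent in $D-I$, applies the martingale CLT and evaluates ten conditional covariances. The mean and tightness are treated separately. The analysis of the leading term is largely taken from Bai, Miao and Pan (2007).

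### 2.2. Contributions of this paper

We keep Yin and Ma's expansion in $D-I$ and replace the rest of the argument. No CLT for random matrices is assumed.

(1) One identity, obtained by deleting a single observation, gives the mean, the covariance and the Gaussian law together. It needs neither a martingale CLT nor truncation at a level depending on $n$.

(2) The resulting joint CLT also disposes of the interaction between $Q-T$ and $D-I$. A typical sample variance is asymptotically independent of the resolvent entries that it multiplies, so the interaction vanishes by symmetry.

(3) Tightness follows from a first moment bound off the real axis. No increment estimates and no tail rates for extreme eigenvalues are needed.

(4) The sixteen terms of the covariance kernel are collected into two, and the printed formula is corrected.

Several devices are borrowed. The characteristic function form of Stein's method is due to Tikhomirov (1980), and was used for eigenvalue statistics by Lytova and Pastur (2009) and Shcherbina (2011). Reading an error in (1) as a shift of $z$ comes from Haagerup and Thorbjørnsen (2005). The reduction of $Q(z_2)RQ(z_1)$ to $Q(z_2)SQ(z_1)$ also appears in Stark and Dörnemann (2026, Lemma 3.1). For tightness of random analytic functions through Montel's theorem, see Shirai (2012); the polynomial weight we combine with it is a classical device of function theory.

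## 3. Main theorems

We make the following assumptions.

- **(C1)** $X$ is the $p\times n$ corner of an infinite array of i.i.d. complex variables with $\mathrm Ex_{11}=0$ and $\mathrm E|x_{11}|^2=1$.
- **(C2)** $\mathrm E|x_{11}|^4<\infty$.
- **(C3)** $\rho_n\to\rho\in(0,\infty)$.
- **(C4)** $G$ and the unit vector $w$ are nonrandom, and $\sup_n\|G\|<\infty$.
- **(C5)** $\zeta_1,\dots,\zeta_r$ are analytic on an open set $\mathcal D$ containing
$$\mathcal I=\big[\liminf_n\lambda_{\min}(R)(1-\sqrt\rho)_+^2,\ \limsup_n\lambda_{\max}(R)(1+\sqrt\rho)^2\big].$$

These are Yin and Ma's assumptions, except that the spectral distribution of $R$ is not required to converge.

Let $\tau=\mathrm Ex_{11}^2$, $\nu_4=\mathrm E|x_{11}|^4-|\tau|^2-2$, $y=y_1$ and $N=\mathrm Eyy^\top=\tau GG^\top$. Write $q(A)=y^*Ay-\operatorname{tr}AR$ and $\tilde A=G^*AG$. Define the bilinear form
$$\langle A,B\rangle=\operatorname{tr}\tilde A\tilde B+|\tau|^2\operatorname{tr}\tilde A\tilde B^\top+\nu_4\sum_i\tilde A_{ii}\tilde B_{ii}.\tag{2}$$
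For nonrandom $A$ and $B$, multiplying out and pairing the four indices gives the familiar identity $\mathrm E\,q(A)q(B)=\langle A,B\rangle$. A subscript $s$ on $Q,T,m,b$ means evaluation at $z_s$.

The first theorem concerns $S$ alone. Call a statistic *admissible* if it has the form
$$Y=\sqrt n\,u^*(Q-T)v+\sqrt n\operatorname{tr}B(S-R),$$
where $z$ is fixed and nonreal, and $u,v,B$ are nonrandom with $|u|$, $|v|$ and $\|B\|_*$ bounded in $n$. Put $\widehat B=B-bTvu^*T$. For two admissible statistics, let
$$\begin{aligned}\sigma_n(Y_1,Y_2)=\langle\widehat B_1,\widehat B_2\rangle&+b_1b_2\,(u_1^*T_1RT_2v_2)\;u_2^*\big(\mathrm EQ_2RQ_1-T_2RT_1\big)v_1\\&+b_1b_2\,(u_1^*T_1NT_2^\top\bar u_2)\;v_2^\top\big(\mathrm EQ_2^\top\bar NQ_1-T_2^\top\bar NT_1\big)v_1 .\end{aligned}\tag{3}$$

**Theorem 3.1** (Joint CLT for $S$). *Under* (C1)–(C4), *any finite family $(Y_s)$ of admissible statistics is bounded in $L^2$. If it converges in law to $(Z_s)$ along a subsequence, then $(Z_s)$ is centered Gaussian, and $\mathrm EZ_sZ_t=\lim\sigma_n(Y_s,Y_t)$ along that subsequence.*

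The second theorem says that normalization only adds a nonrandom linear combination of the centered sample variances. Define
$$M_n(z)=\sqrt n\,w^*\{(\widehat R-zI)^{-1}-T\}w,$$
$$B(z)=\operatorname{Diag}\big(\tfrac12Tww^*+\tfrac12ww^*T+zTww^*T\big),\qquad\widehat B(z)=B(z)-bTww^*T.$$
Statistics of $\widehat R$ are set to zero where they are undefined. We shall see that this has probability tending to zero.

**Theorem 3.2** (Effect of normalization). *Under* (C1)–(C4), *for each nonreal $z$,*
$$M_n(z)=\sqrt n\,w^*(Q-T)w+\sqrt n\operatorname{tr}B(z)(S-R)+o_P(1).$$

We can now state the main theorem. In the *real case*, where $X$, $G$ and $w$ are real, put $\alpha=2$. In the *proper complex case*, where $\tau=0$, put $\alpha=1$. In both cases let
$$\varpi_n(z_1,z_2)=\langle\widehat B(z_1),\widehat B(z_2)\rangle+\alpha z_1z_2\Big(\frac{m_1-m_2}{z_1-z_2}-m_1m_2\Big)(w^*T_1RT_2w)^2 .\tag{4}$$
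In all other cases, $\varpi_n$ is given by (A.1) in the Appendix.

**Theorem 3.3** (CLT for the VESD of $\widehat R$). *Assume* (C1)–(C5), *and let*
$$\Psi_n=\Big(\sqrt n\int\zeta_t\,d(\widehat F_w-F_w)\Big)_{t\le r}.$$

**RT** (Tightness). *The sequence $\Psi_n$ is tight.*

**RM** (Gaussian limits). *Every subsequential limit of $\Psi_n$ is centered Gaussian.*

**RC** (Covariance). *Suppose that $\varpi_n(z_1,z_2)\to\varpi(z_1,z_2)$ for all distinct nonreal $z_1,z_2$. Then $\varpi$ extends continuously to $(\mathbb C\setminus\mathcal I)^2$, and $\Psi_n$ converges in law to a centered Gaussian vector $(\psi_t)$ with*
$$\mathrm E\psi_s\psi_t=-\frac1{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}\zeta_s(z_1)\zeta_t(z_2)\varpi(z_1,z_2)\,dz_2\,dz_1 .\tag{5}$$
*Here $\mathcal C_1,\mathcal C_2$ are disjoint, positively oriented simple contours around $\mathcal I$, contained in $\mathcal D$ together with their interiors.*

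**Corollary 3.1.** *In the real or proper complex case of Theorem 3.3, let $G=I$ and $\sum_k|w_k|^4\to\mathcal L$. Then* (5) *holds with*
$$\varpi(z_1,z_2)=\frac{\alpha}{z_1z_2(1+m_1)^2(1+m_2)^2}\Big(\frac{m_1-m_2}{z_1-z_2}-\mathcal L\,m_1m_2\Big),$$
*where $m$ now solves $z=-1/m+\rho/(1+m)$. In particular, the limit does not depend on $\nu_4$.*

**Remark 3.1** (The printed covariance). Write $\widehat B=B^{(0)}+\frac12B^{(1)}+\frac12B^{(2)}+zB^{(3)}$, where $B^{(0)}=-bTww^*T$ and the others are the three diagonal matrices in $B(z)$, in order. Expanding (4) gives the sixteen terms of Yin and Ma. Their $L_{i,j}$ corresponds to $\lim\langle B^{(i)}(z_1),B^{(j)}(z_2)\rangle$, with the last term of (4) included in $L_{0,0}$. The comparison shows that their statement needs the following corrections:

- the signs of $L_{0,1},L_{0,2},L_{0,3},L_{1,3},L_{2,3}$ must be reversed;
- the repeated $L_{1,1}$ must be $L_{2,2}$, and $r_{kl}^2$ must be read as $|r_{kl}|^2$;
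- the prefactor must be $-1/(4\pi^2)$.

To see that a correction is unavoidable, take $G=I$, $w=e_1$ and $\zeta(x)=x$. The statistic is $\sqrt n(\widehat R_{11}-1)=0$. Their Theorem 3.4 as printed assigns it the variance $24(\mathrm E|x_{11}|^4-1)$, while (5) gives zero. Likewise, the coefficient $4\nu_4+3\alpha$ in their Corollary 3.2 should be $-\alpha$.

**Remark 3.2** (The hypothesis in RC). Yin and Ma assume convergence implicitly, by defining the $L_{i,j}$ as limits. For (4), convergence on $\mathcal C_1\times\mathcal C_2$ or on $\mathbb C^+\times\mathbb C^+$ is enough. This follows from Vitali's theorem, since $\|T\|\le1/\operatorname{dist}(z,\mathcal I_n)$ and $b=1-\rho_n-z\operatorname{tr}T/n$.

Some such hypothesis is necessary. For real $X$, $G=I$ and $\zeta(x)=x$, the vectors $(e_1+e_2)/\sqrt2$ and $(e_1+ie_2)/\sqrt2$ give the statistics $\sqrt n\widehat R_{12}$ and $0$, and $w$ may alternate between them. This example also shows why $\alpha=2$ requires real $w$.

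## 4. Proof of the main theorems

Section 4.1 contains the estimates. Sections 4.2–4.4 prove the three theorems in turn.

### 4.1. Notation and primary lemmas

Let $\eta=|\Im z|$. We write $C_z$ for any bound of the form $C(1+|z|+\eta^{-1})^d$, with $C$ and $d$ independent of $n$ and $z$. We write $\varepsilon_n$ for any nonrandom quantity that is at most $C_z$ and tends to zero for each fixed $z$. Put
$$\Delta=D-I,\qquad\delta_k=\sqrt n\,\Delta_{kk}=\sqrt n\operatorname{tr}e_ke_k^*(S-R).$$
From (2), for nonrandom $A$ and $B$,
$$|\langle A,B\rangle|\le C\min\big(\|A\|_F\|B\|_F,\ \|A\|\,\|B\|_*\big),\qquad\mathrm E|y^*Ay|^2\le C\|A\|_*^2 .\tag{6}$$
For matrices of rank one, (2) reads
$$\langle vu^*,v_0u_0^*\rangle=(u^*Rv_0)(u_0^*Rv)+(u^*N\bar u_0)(v_0^\top\bar Nv)+\nu_4\sum_i(G^*v)_i(u^*G)_i(G^*v_0)_i(u_0^*G)_i .\tag{7}$$

The first lemma takes the place of all higher moment bounds.

**Lemma 4.1.** *The families $\{|y^*Ay|^2:\|A\|_*\le1,\ n\ge1\}$ and $\{\delta_k^2:k\le p,\ n\ge1\}$ are uniformly integrable, and $\|\Delta\|\to0$ in probability.*

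*Proof.* Fix $\ell$. Write $X=X^\flat+X^\sharp$, where $x_{ij}^\flat$ is $x_{ij}1_{\{|x_{ij}|\le\ell\}}$ minus its mean. Then $\kappa_\ell=\|x_{11}^\sharp\|_{L^4}\to0$ as $\ell\to\infty$. For a unit vector $a$, expanding the moments gives
$$\|a^*x_1^\flat\|_{L^8}\le C_\ell,\qquad\|a^*x_1^\sharp\|_{L^4}\le C\kappa_\ell .$$
Let $y^\flat=Gx_1^\flat$ and $\|A\|_*\le1$. The singular value decomposition of $A$ and Hölder's inequality give
$$\|y^{\flat*}Ay^\flat\|_{L^4}\le C_\ell,\qquad\|y^*Ay-y^{\flat*}Ay^\flat\|_{L^2}\le C\kappa_\ell .$$
Both bounds pass to centered sums of $n$ i.i.d. copies divided by $\sqrt n$. So the centered analogue $\delta_k^\flat$ of $\delta_k$ satisfies $\|\delta_k^\flat\|_{L^4}\le C_\ell$ and $\|\delta_k-\delta_k^\flat\|_{L^2}\le C\kappa_\ell$. A family that is arbitrarily close in $L^2$ to $L^4$-bounded families has uniformly integrable squares. This proves the first two claims.

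Next, $\mathrm P(\max_k|\delta_k^\flat|>t\sqrt n)\le C_\ell\,p/(t^4n^2)\to0$ for every $t>0$. Hence the row norms of $GX^\flat/\sqrt n$ converge in probability, uniformly over the rows, to $\|x_{11}^\flat\|_{L^2}$. This number is within $\kappa_\ell$ of $1$. The rows of $G$ are unit vectors, so the row norms of $GX^\sharp/\sqrt n$ are at most $\|X^\sharp\|/\sqrt n$. By Lemma 2.1, the limit of this bound is at most $(1+\sqrt\rho)\kappa_\ell$. Since $D_{kk}^{1/2}$ is the $k$th row norm of $GX/\sqrt n$, letting $\ell\to\infty$ finishes the proof. ∎

We now delete the first observation. Let $\mathrm E'$ denote expectation over $x_1$ only, and put $S'=S-yy^*/n$ and $Q'=(S'-zI)^{-1}$. Define
$$\beta=\frac1{1+y^*Q'y/n},\qquad\beta'=\frac1{1+\operatorname{tr}RQ'/n},\qquad b_0=\frac1{1+\mathrm E\operatorname{tr}RQ/n}.$$
In the rest of this subsection we take $\Im z>0$. The same arguments apply in the lower half-plane, with the signs of imaginary parts reversed.

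Since $\Im\{z/(\lambda-z)\}\ge0$ for $\lambda\ge0$, each of $z/\beta$, $z/\beta'$ and $z/b_0$ has imaginary part at least $\eta$. Thus $\beta,\beta',b_0$, like $b$, have modulus at most $|z|/\eta$. The resolvent identity gives
$$Qy=\beta Q'y,\qquad y^*Q=\beta y^*Q',\qquad Q-Q'=-\tfrac1nQyy^*Q'=-\tfrac1n\beta Q'yy^*Q'.\tag{8}$$
Also $|Qy|^2\le n\|QSQ^*\|\le C_zn$, so that $|(Q-Q')v|\le C_zn^{-1/2}|y^*Q'v|$. By (6), for $A$ and $v$ independent of $x_1$,
$$\mathrm E'|\operatorname{tr}A(Q-Q')|^2\le C_z\|A\|_*^2/n^2,\qquad\mathrm E'|(Q-Q')v|^4\le C_z|v|^4/n^2 .\tag{9}$$
Finally, let $H$ be independent of $x_1$ with $\|H\|_*\le C_z$. By conditioning on $H$, Lemma 4.1 shows that $|y^*Hy|^2$ is uniformly integrable for fixed $z$. Therefore
$$\|\theta\,y^*Hy\|_{L^2}\le\varepsilon_n\quad\text{whenever }|\theta|\le C_z\text{ and }\theta\to0\text{ in probability.}\tag{10}$$

The second lemma collects the concentration estimates.

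**Lemma 4.2.** *Let $A,H,v,v_1,v_2$ be nonrandom, with $\|H\|,|v|,|v_1|,|v_2|\le C$. Then:*

(a) $\operatorname{Var}(\operatorname{tr}AQ)\le C_z\|A\|_F^2/n$.

(b) $\mathrm E|H(Q-\mathrm EQ)v|_4^4\le C_z/n$.

(c) *For fixed nonreal $z_1,z_2$, both $(Q_2v_2)^*HQ_1v_1$ and $(Q_2v_2)^\top HQ_1v_1$ have variance $O(1/n)$.*

*Proof.* (a) Let $A'=Q'AQ'$ and $F'=\operatorname{tr}AQ'-\beta'\operatorname{tr}(A'R)/n$. By (8),
$$n(\operatorname{tr}AQ-F')=-\beta q(A')+\beta\beta'\,n^{-1}q(Q')\operatorname{tr}A'R .$$
We have $\|q(Q')\|_{L^2}\le C_z\sqrt n$ and $|\operatorname{tr}A'R|\le C_z\sqrt n\|A\|_F$. So the right side has $L^2$ norm at most $C_z\|A\|_F$, and Lemma 2.3(a) applies.

(b) Let $Q^{(j)}$ be the resolvent with $y_j$ deleted, and let $\mathrm E_j$ condition on $x_1,\dots,x_j$. The $k$th coordinate is the sum of the martingale differences $(\mathrm E_j-\mathrm E_{j-1})\theta_{jk}$, where $\theta_{jk}=e_k^*H(Q-Q^{(j)})v$. By (9),
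$$\mathrm E_{j-1}|\theta_{jk}|^2\le C_z/n^2,\qquad\sum_k\mathrm E|\theta_{jk}|^4\le\mathrm E|H(Q-Q^{(j)})v|^4\le C_z/n^2 .$$
Apply Lemma 2.3(b) and sum over $k$. The result is at most $C_z(p+n)/n^2$.

(c) Replace both resolvents by their primed versions. The change is a sum of three terms. Two have the form $\operatorname{tr}A(Q_s-Q_s')$, up to conjugation, with $A$ independent of $x_1$ and $\|A\|_*$ bounded. The third is at most $C|(Q_1-Q_1')v_1|\,|(Q_2-Q_2')v_2|$. All three are $O(1/n)$ in $L^2$ by (9), and Lemma 2.3(a) applies. ∎

The third lemma writes $Q-T$ as an average of exchangeable terms, each almost centered given the other observations. It needs no separate centering at $\mathrm EQ$.

**Lemma 4.3.** *Let $A$ be nonrandom with $\|A\|_*\le C$. Then*
$$\operatorname{tr}A(Q-T)=\frac1n\sum_{j=1}^n\xi_j,\qquad\xi_j=b\operatorname{tr}(QATR)-y_j^*QATy_j,\tag{11}$$
*where*
$$\|\mathrm E'\xi_1\|_{L^1}\le\varepsilon_nn^{-1/2},\qquad\|\xi_1+b\,q(Q'AT)\|_{L^2}\le\varepsilon_n .\tag{12}$$
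*Moreover, $\beta-b\to0$ in probability. For nonrandom $u,v,H$ with $|u|,|v|,\|H\|\le C$,*
$$\mathrm E|u^*(Q-T)v|^2\le C_z/n,\qquad\mathrm E|H(Q-T)v|_4^4\le C_z/n .\tag{13}$$

*Proof.* For $c\in\{b_0,b\}$, let $T_c=(cR-zI)^{-1}$. Since $\Im c\le0$, we have $\|T_c\|\le1/\eta$. The identity $Q-T_c=T_c(cR-S)Q$ gives (11) with $(c,T_c)$ in place of $(b,T)$. Call the summands $\xi_j^c$. With $H=Q'AT_c$, (8) gives
$$\xi_1^c=-c\,q(H)-(\beta-c)\,y^*Hy+c\operatorname{tr}\{(Q-Q')AT_cR\}.\tag{14}$$
The first term has $\mathrm E'$-mean zero. The last has $L^2$ norm at most $C_z/n$ by (9).

To treat the middle term, put
$$\gamma=\frac1\beta-\frac1{b_0}=\frac{q(Q')}n+\gamma',\qquad\gamma'=\frac{\operatorname{tr}RQ'-\mathrm E\operatorname{tr}RQ}n .$$
By (9) and Lemma 4.2(a), $\|\gamma'\|_{L^2}\le C_z/n$. Hence $\|\gamma\|_{L^2}\le C_zn^{-1/2}$, and $\beta-b_0=-b_0\beta\gamma\to0$ in probability. Writing $\beta-b_0=-b_0^2\gamma-b_0\gamma(\beta-b_0)$, we get
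$$\mathrm E'[(\beta-b_0)y^*Hy]=-b_0^2\Big(\gamma'\operatorname{tr}HR+\frac{\langle Q',H\rangle}n\Big)-b_0\,\mathrm E'[\gamma\,(\beta-b_0)y^*Hy].$$
In $L^1$, the first part is at most $C_z/n$ by (6). The second is at most $\varepsilon_nn^{-1/2}$ by the Cauchy–Schwarz inequality and (10). Thus
$$\|\mathrm E'\xi_1^c\|_{L^1}\le\varepsilon_nn^{-1/2}+C_z|c-b_0| .\tag{15}$$

We next compare $b_0$ with $b$. Take $c=b_0$ and $A=R/n$. Then
$$\mu:=\mathrm E\xi_1^{b_0}=\frac1{b_0}-1-\frac1n\operatorname{tr}R(b_0R-zI)^{-1}$$
satisfies $|\mu|\le\varepsilon_nn^{-1/2}$. In terms of $m_0=-b_0/z$, this reads
$$z+z\mu=-\frac1{m_0}+\frac1n\operatorname{tr}R(I+m_0R)^{-1}.$$
Since $\Im(-1/m_0)\ge\eta$, we have $m_0\in\mathbb C^+$ and $|m_0|\le1/\eta$. If $|z\mu|\le\eta/2$, uniqueness in Lemma 2.2 gives $m_0=m(z+z\mu)$, so $|m_0-m(z)|\le2|z\mu|/\eta^2$. Otherwise $|m_0-m(z)|\le2/\eta\le4|z\mu|/\eta^2$. In either case $|b_0-b|\le\varepsilon_nn^{-1/2}$, and so $\beta-b\to0$ in probability.

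Now take $c=b$. The first bound in (12) follows from (15), and the second from (14) and (10). Taking expectations in (11) with $A=vu^*$ gives $\|\mathrm EQ-T\|\le C_zn^{-1/2}$. With Lemma 4.2(a) and (b), this proves (13). ∎

### 4.2. Proof of Theorem 3.1

Boundedness in $L^2$ follows from (13) and (6). The conjugate of an admissible statistic is admissible, with data $(\bar z,v,u,B^*)$ in place of $(z,u,v,B)$. So we may assume that the family is closed under conjugation. The numbers $\sigma_n(Y_s,Y_t)$ are bounded, and it suffices to consider subsequences along which they have limits $\sigma_{st}$.

Let $W=\sum_tc_tY_t$, where conjugate statistics have conjugate coefficients, so that $W$ is real. Let $W'$ be the same real expression with $Q',S'$ in place of $Q,S$. Fix $s$, write $A_t=v_tu_t^*$, and put
$$H_s=B_s-b_sQ_s'A_sT_s,\qquad H=\sum_tc_t(B_t-b_tQ_t'A_tQ_t').$$
By (8) and (10),
$$\sqrt n(W-W')=\sum_tc_t\,y^*\big(B_t-\beta(z_t)Q_t'A_tQ_t'\big)y=y^*Hy+o_{L^2}(1).$$
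Since $|e^{ia}-1-ia|\le|a|\min(2,|a|)$ for real $a$, another use of (10) gives
$$\sqrt n(e^{iW}-e^{iW'})=ie^{iW'}y^*Hy+o_{L^2}(1).$$

By (11), $\sqrt nY_s$ is a sum of $n$ exchangeable terms, the first of which is $\Xi=\xi_1+q(B_s)$. By (12), $\sqrt n\,\mathrm E'\Xi\to0$ in $L^1$ and $\Xi=q(H_s)+o_{L^2}(1)$. Now $W$ is symmetric in the observations, and $W'$ does not depend on $x_1$. Therefore
$$\begin{aligned}\mathrm E[Y_se^{iW}]&=\sqrt n\,\mathrm E[(\mathrm E'\Xi)e^{iW'}]+\mathrm E[\Xi\,\sqrt n(e^{iW}-e^{iW'})]\\&=i\,\mathrm E[\langle H_s,H\rangle e^{iW'}]+o(1).\end{aligned}\tag{16}$$

We claim that $\langle H_s,H\rangle\to\sum_tc_t\sigma_{st}$ in $L^1$. By (9), the primes may be dropped. Expand each $B_t$ by its singular value decomposition, whose coefficients have bounded sum, and apply (7). All vectors that occur are bounded. There are three kinds of expression containing a resolvent.

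- In the sum over $i$, each $Q$ may be replaced by $T$, by Hölder's inequality and the $\ell^4$ bound in (13).
- In a scalar product containing one resolvent, $Q$ may be replaced by $T$, by the first bound in (13).
- The only scalar products containing two resolvents are $u_t^*Q_tRQ_sv_s$ and $v_t^\top Q_t^\top\bar NQ_sv_s$. They may be replaced by their means, by Lemma 4.2(c).

Each replacement costs $O(n^{-1/4})$ in $L^1$, uniformly over the singular vectors. What remains is $\sum_tc_t\sigma_n(Y_s,Y_t)$, which proves the claim.

Let $Z=\sum_tc_tZ_t$. Replace $c_t$ by $\lambda c_t$ with $\lambda$ real, and pass to the limit in (16), using boundedness in $L^2$:
$$\mathrm E[Z_se^{i\lambda Z}]=i\lambda\sum_tc_t\sigma_{st}\;\mathrm Ee^{i\lambda Z}.\tag{17}$$
Multiply by $c_s$ and sum over $s$. The characteristic function $\varphi$ of $Z$ then satisfies $\varphi'(\lambda)=-\lambda\varphi(\lambda)\sum_{s,t}c_sc_t\sigma_{st}$, so $Z$ is centered Gaussian. Every real linear combination of the real and imaginary parts of the $Z_t$ is such a $Z$. Finally, differentiating (17) at zero gives $\mathrm EZ_sZ=\sum_tc_t\sigma_{st}$. Taking $Z=\Re Z_t$ and $Z=\Im Z_t$ yields $\mathrm EZ_sZ_t=\sigma_{st}$. ∎

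### 4.3. Proof of Theorem 3.2

Put $U_k=\sqrt n\,w^*(Q-T)e_k$ and $V_k=\sqrt n\,e_k^*(Q-T)w$. By (13) at $z$ and $\bar z$,
$$\max_k\mathrm E(|U_k|^2+|V_k|^2)\le C_z,\qquad\frac1n\sum_k\mathrm E(|U_k|^4+|V_k|^4)\le C_z .\tag{18}$$

#### 4.3.1. Expansion in the sample variances

We work on the event $\|\Delta\|\le1/2$. Let $K=(S-zD)^{-1}$. Then $(\widehat R-zI)^{-1}=D^{1/2}KD^{1/2}$, so $\|K\|\le2/\eta$. The resolvent identity gives
$$K=Q+zQ\Delta Q+z^2Q\Delta K\Delta Q .$$
Also $|D^{1/2}w-w-\frac12\Delta w|\le\|\Delta\|\,|\Delta w|$. Define
$$\Phi(A)=\sqrt n\,w^*\big(\tfrac12\Delta A+\tfrac12A\Delta+zA\Delta A\big)w,$$
$$\Lambda=\sqrt n\,|\Delta w|+\sum_k|\delta_k|\big(|(Qw)_k|^2+|(Q^*w)_k|^2\big).$$
Multiply out $w^*D^{1/2}KD^{1/2}w$. Each term of order at least two in $\Delta$ is bounded by $C_z\|\Delta\|\,|\Delta w|$ or by $C_z(|\Delta Qw|^2+|\Delta Q^*w|^2)$. Hence
$$\big|M_n(z)-\sqrt n\,w^*(Q-T)w-\Phi(Q)\big|\le C_z\|\Delta\|\Lambda,\qquad|\Phi(Q)|\le C_z\Lambda .\tag{19}$$
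We have $\mathrm E\delta_k^2\le C$ and $|(Qw)_k|^2\le2|(Tw)_k|^2+2|V_k|^2/n$, and similarly for $Q^*w$. So (18) and the Cauchy–Schwarz inequality give $\mathrm E\Lambda\le C_z$. By Lemma 4.1, the error in (19) is $o_P(1)$. We also record the consequence
$$\mathrm E\big[|M_n(z)|\,1_{\{\|\Delta\|\le1/2\}}\big]\le C_z .\tag{20}$$

#### 4.3.2. Replacing $Q$ by $T$

Fix $z$; constants may now depend on it. Since $\Phi(T)=\sqrt n\operatorname{tr}B(z)(S-R)$, it remains to show that $\Phi(Q)-\Phi(T)\to0$ in probability. This difference equals
$$\sum_k\frac{\frac12\bar w_k+z(w^*T)_k}{\sqrt n}\,\delta_kV_k+\sum_k\frac{\frac12w_k+z(Tw)_k}{\sqrt n}\,\delta_kU_k+\sum_k\frac zn\,\delta_kU_kV_k .$$
Each of the three sums has the form $\sum_k\omega_k\delta_kh_k$, where $h_k$ is $V_k$, $U_k$ or $U_kV_k$. The weights are nonrandom, and by (18),
$$\max_k|\omega_k|\le Cn^{-1/2},\qquad\sum_k|\omega_k|(1+\mathrm E|h_k|^2)\le C .\tag{21}$$

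We first make the summands bounded. Let $\phi$ be the radial projection of $\mathbb C$ onto the closed disc of radius $\ell^3$. It is bounded, continuous and odd, and
$$|\delta h-\phi(\delta h)|\le|\delta|1_{\{|\delta|>\ell\}}|h|+|h|^2/\ell .$$
By (21) and the uniform integrability of $\delta_k^2$, replacing $\delta_kh_k$ by $\phi(\delta_kh_k)$ causes an $L^1$ error that tends to zero as $\ell\to\infty$, uniformly in $n$. By taking second moments, it therefore suffices to prove for fixed $\ell$ that
$$\sum_{k,l}|\omega_k\omega_l|\,|f_{kl}|\to0,\qquad f_{kl}=\mathrm E\big[\phi(\delta_kh_k)\overline{\phi(\delta_lh_l)}\big].\tag{22}$$

Let $c_k(v)=\sup_{|u|\le1}|\langle e_ke_k^*,vu^*\rangle|$. By (7) and the Cauchy–Schwarz inequality,
$$c_k(v)^2\le C\Big(|(Rv)_k|^2+|(\bar Nv)_k|^2+\sum_i|g_{ki}|^2|(G^*v)_i|^2\Big),$$
so that $\sum_kc_k(v)^2\le C|v|^2$. Call a pair $(k,l)$ *good* if
$$c_k(e_l)+c_k(Tw)+c_k(T^*w)\le n^{-1/8}.$$
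For each $l$, at most $Cn^{1/4}$ indices $k$ fail this condition. By (21), such pairs contribute $O(n^{-1/4})$ to (22).

Now take any sequence of good pairs $(k,l)=(k(n),l(n))$. The six statistics
$$\delta_k;\quad\delta_l,\ V_k,\ V_l,\ \bar U_k,\ \bar U_l$$
are admissible, with $u=v=0$ for the first two. For each $Y$ among the last five, $\widehat B$ has the form $vu^*$ with $v\in\{e_l,Tw,T^*w\}$ and $|u|\le C$. Hence
$$\sigma_n(\delta_k,Y)=\langle e_ke_k^*,\widehat B\rangle=O(n^{-1/8}).$$
By Theorem 3.1, in every subsequential limit the first coordinate is a real centered Gaussian variable independent of the other five. The integrand in $f_{kl}$ is a bounded continuous function of the six coordinates, and it is odd in the first. Thus $f_{kl}\to0$. The sequence of pairs was arbitrary, so the convergence is uniform over good pairs. This proves (22). ∎

### 4.4. Proofs of Theorem 3.3 and Corollary 3.1

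By Theorems 3.1 and 3.2, the values of $M_n$ at finitely many nonreal points have only centered Gaussian limits. It remains to evaluate their covariance, prove tightness and integrate.

#### 4.4.1. The covariance

Take $u_s=v_s=w$ and $B_s=B(z_s)$ in (3), with $z_1\ne z_2$. By exchangeability, (8), (10) and (9),
$$\mathrm E\,w^*Q_2SQ_1w=\mathrm E\big[\beta(z_1)\beta(z_2)\,w^*Q_2'yy^*Q_1'w\big]=b_1b_2\,\mathrm E\,w^*Q_2RQ_1w+o(1).$$
On the other hand,
$$Q_2SQ_1=\frac{z_1Q_1-z_2Q_2}{z_1-z_2},\qquad z_1T_1-z_2T_2=z_1z_2(m_1-m_2)T_1RT_2 .$$
So (13) gives
$$b_1b_2\,\mathrm E\,w^*Q_2RQ_1w=z_1z_2\frac{m_1-m_2}{z_1-z_2}\,w^*T_1RT_2w+o(1).$$
Since $b_1b_2=z_1z_2m_1m_2$, the second term of (3) equals the last term of (4) without the factor $\alpha$, up to $o(1)$. The third term of (3) vanishes if $\tau=0$. In the real case it equals the second, because then $N=R$, $Q^\top=Q$ and $T^\top=T$. Hence $\sigma_n=\varpi_n(z_1,z_2)+o(1)$. The Appendix proves the same relation in the remaining cases.

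#### 4.4.2. Tightness

Choose a closed interval $J$ that lies inside both contours and contains $\mathcal I$ in its interior. For large $n$, $\mathcal I_n\subset J$. The spectrum of $\widehat R$ lies between
$$\|D\|^{-1}\lambda_{\min}(R)\lambda_{\min}(XX^*/n)\quad\text{and}\quad\|D^{-1}\|\lambda_{\max}(R)\lambda_{\max}(XX^*/n).$$
By Lemmas 2.1 and 4.1, the event $\Omega_n=\{\|\Delta\|\le1/2,\ \operatorname{spec}\widehat R\subset J\}$ has probability tending to one. Set $M_n=0$ off $\Omega_n$. Then $M_n$ is analytic on $\mathbb C\setminus J$. By (20), there is an integer $d$ such that $\mathrm E|M_n(z)|\le C|\Im z|^{-d}$ on bounded sets.

Let $\mathcal K\subset\mathbb C\setminus J$ be compact. It lies in the open region $\mathcal O$ between a thin rectangle around $J$ and a large rectangle, both with sides parallel to the axes. Let $\Pi$ be the monic quartic whose zeros are the four real points of $\partial\mathcal O$. Then $|\Pi(z)|\le C|\Im z|$ on $\partial\mathcal O$, and $|\Pi|$ is bounded below on $\mathcal K$. Cauchy's formula for $\Pi^dM_n$ gives
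$$\mathrm E\sup_{\mathcal K}|M_n|\le C\int_{\partial\mathcal O}|\Im z|^d\,\mathrm E|M_n(z)|\,|dz|\le C .$$
By Markov's inequality and Montel's theorem, $M_n$ is tight in the space of analytic functions on $\mathbb C\setminus J$, with locally uniform convergence.

#### 4.4.3. Conclusion

On $\Omega_n$, the $t$th coordinate of $\Psi_n$ is
$$-\frac1{2\pi i}\oint\zeta_t(z)M_n(z)\,dz,$$
taken over either contour. This is a continuous linear functional of $M_n$, which proves RT.

Let $M$ be a subsequential limit of $M_n$. It is a centered Gaussian process at nonreal points, and hence, by continuity, on all of $\mathbb C\setminus J$. This proves RM.

Under the hypothesis of RC, Section 4.4.1 gives $\mathrm EM(z_1)M(z_2)=\varpi(z_1,z_2)$ at distinct nonreal points. A continuous Gaussian process has a continuous covariance. As $J$ may be taken arbitrarily close to $\mathcal I$, this provides the extension of $\varpi$. Since $\overline{M(z)}=M(\bar z)$, the kernel $\varpi$ determines the law of $M$. So the whole sequence converges, and Fubini's theorem gives (5). Theorem 3.3 is proved. ∎

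For Corollary 3.1, note that $T=-\{z(1+m)\}^{-1}I$ when $G=I$. Therefore
$$\widehat B(z)=\frac m{z(1+m)^2}\,A,\qquad A=ww^*-\operatorname{Diag}(ww^*).$$
The matrix $A$ has zero diagonal, so (2) gives $\langle A,A\rangle=\alpha(1-\sum_k|w_k|^4)$. Substitute this into (4) and let $\rho_n\to\rho$. ∎

## Appendix: The covariance for general complex data

This appendix is needed only for RC outside the real and proper complex cases. For arbitrary $\tau$, $G$ and $w$, put
$$a=\frac{b_1b_2}n\operatorname{tr}(T_2^\top\bar NT_1N),\qquad\Theta_0=w^\top T_2^\top\bar NT_1w,$$
and define
$$\varpi_n(z_1,z_2)=\{\text{right side of (4) with }\alpha=1\}+\frac{a\,b_1b_2}{1-a}\,(w^*T_1NT_2^\top\bar w)\,\Theta_0 .\tag{A.1}$$
For fixed nonreal $z_1,z_2$, the denominator stays away from zero. Indeed, the Cauchy–Schwarz inequality and the imaginary part of (1) give
$$|a|^2\le\prod_{s=1}^2\frac{\|b_sG^*T_sG\|_F^2}n=\prod_{s=1}^2\Big(1-\frac{|m_s|^2\,\Im z_s}{\Im m_s}\Big)\le\prod_{s=1}^2\big(1-|m_s\Im z_s|\big),$$
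and $|m_s|$ is bounded below because the supports of the $\underline F_n$ are uniformly bounded.

Let $h=Q_2w$, $h'=Q_2'w$ and $\Theta=\mathrm E\,h^\top\bar NQ_1w$. In view of (3) and Section 4.4.1, it suffices to prove that $\Theta=\Theta_0+a\Theta+o(1)$.

Insert $Q_1=T_1+T_1(b_1R-S)Q_1$. By (13), exchangeability and (8),
$$\Theta=\Theta_0+b_1\mathrm E\,h^\top\bar NT_1RQ_1w-\mathrm E\big[\beta(z_1)(h^\top\bar NT_1y)(y^*Q_1'w)\big]+o(1).\tag{A.2}$$
Again by (8),
$$h^\top\bar NT_1y=h'^\top\bar NT_1y-(y^*h')\chi,\qquad\chi=\frac{\beta(z_2)}n\,y^\top Q_2'^\top\bar NT_1y .$$
By (10) and (9), the contribution of $h'^\top\bar NT_1y$ cancels the second term of (A.2), up to $o(1)$.

For nonrandom $A$, direct expansion shows that $y^\top Ay$ has mean $\operatorname{tr}AN$ and variance at most $C\|A\|_F^2$. Together with (9) and Lemma 4.3, this gives $\beta(z_1)\chi-a\to0$ in $L^2$. The product $(y^*h')(y^*Q_1'w)$ is bounded in $L^2$, and its $\mathrm E'$-mean is $h'^\top\bar NQ_1'w$. The remaining contribution to (A.2) is therefore $a\Theta+o(1)$, as required. ∎

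## References

BAI, Z. D., MIAO, B. Q. and PAN, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* **35** 1532–1572.

BAI, Z. D. and SILVERSTEIN, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32** 553–605.

BAI, Z. D. and SILVERSTEIN, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, New York.

BAI, Z. D. and YIN, Y. Q. (1993). Limit of the smallest eigenvalue of a large-dimensional sample covariance matrix. *Ann. Probab.* **21** 1275–1294.

BURKHOLDER, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

HAAGERUP, U. and THORBJØRNSEN, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.* **162** 711–775.

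HEINY, J. (2022). Large sample correlation matrices: A comparison theorem and its applications. arXiv:2201.00916.

LYTOVA, A. and PASTUR, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* **37** 1778–1840.

MORALES-JIMENEZ, D., JOHNSTONE, I. M., MCKAY, M. R. and YANG, J. (2021). Asymptotics of eigenstructure of sample correlation matrices for high-dimensional spiked models. *Statist. Sinica* **31** 571–601.

PAN, G. M. and ZHOU, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* **18** 1232–1270.

SHCHERBINA, M. (2011). Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices. arXiv:1101.3249.

SHIRAI, T. (2012). Limit theorems for random analytic functions and their zeros. *RIMS Kôkyûroku Bessatsu* **B34** 335–359.

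SILVERSTEIN, J. W. and BAI, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54** 175–192.

STARK, T. and DÖRNEMANN, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

TIKHOMIROV, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25** 790–809.

YANG, F. (2020). Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999.

YIN, Y. and MA, Y. (2022). Properties of eigenvalues and eigenvectors of large-dimensional sample correlation matrices. *Ann. Appl. Probab.* **32** 4763–4802.

YIN, Y. Q., BAI, Z. D. and KRISHNAIAH, P. R. (1988). On the limit of the largest eigenvalue of the large-dimensional sample covariance matrix. *Probab. Theory Related Fields* **78** 509–521.
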